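# RLS Recovery with Arbitrary Power-Limited Priors: Bayes Optimality at Most Noise Levels for Orthogonally Invariant Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how well regularized least squares (RLS) recovery can perform when its penalty is tuned freely. We consider real linear measurements in Gaussian noise. The matrix is right-orthogonally invariant with bounded spectrum, and the signal-to-noise ratio is of constant order. The prior is any known distribution on the ball of radius $\sqrt N$ in $\mathbb R^N$, with no independence, ergodicity or log-concavity assumed. We use the penalty whose proximal map is the optimal denoiser, and tune its single scalar parameter by minimizing an explicit cost. The minimal cost equals the negative log-evidence up to an expected error $O(N^{7/8})$. With a vanishing ridge term added, the global minimizer attains the minimum mean square error (MMSE) up to $O(N^{-1/96})$ per sample, on average over the noise level. The main tool is a comparison inequality for Haar matrices which holds for all penalties. The optimization is in general nonconvex, and no efficient algorithm is claimed.

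## I. Introduction

Many problems in communications and statistics ask for a signal $x\in\mathbb R^N$ to be recovered from
$$y=Ax+z,\qquad z\sim\mathcal N(0,\sigma^2I_M).$$
RLS recovery returns a minimizer of $\|y-Av\|^2/(2\sigma^2)+u(v)$. Bereyhi, Sedaghat and Müller [1] considered unitarily invariant matrices and independent samples with nonidentical priors. They proposed to tune an asymmetric penalty $u(v)=\sum_nu_n(v_n)$ by minimizing the distortion predicted by the replica method. As they note, this presupposes that the prediction is accurate and that the tuning does not depend on the dimension. Behind their proposal lies a more basic question: can a tuned penalty reach the Bayesian limit, and which penalty does so?

The posterior mean is an RLS estimate if the penalty may depend on the entire matrix [2], [3]. Such a penalty encodes the whole inference problem. Advani and Ganguli [4] found a separable Bayes-optimal penalty for Gaussian matrices and i.i.d. log-concave priors. Convex penalties in general fall short for other i.i.d. priors. This was shown in [5] for Gaussian matrices and in [6] for rotationally invariant ones. Nonconvex separable penalties are analyzed in [7] for Gaussian matrices, under stability conditions on a scalar problem.

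A related line of work minimizes the Thouless–Anderson–Palmer (TAP) free energy [8], [9]. Rigorous results cover a local minimizer for i.i.d. priors and Gaussian matrices [10], the mean-field equations for i.i.d. priors and invariant matrices at high temperature [11], and global optimizers for the spherical prior [12].

For dependent samples, plug-and-play methods [13] build the recovery around a denoiser. With the MMSE denoiser they converge to stationary points of an RLS cost [14], and message passing with Lipschitz denoisers obeys a state evolution [15]. These two results do not relate the global minimizer to the posterior mean.

### Contributions

We treat every prior on the ball of radius $\sqrt N$ and every real right-orthogonally invariant matrix satisfying the spectral bounds (1).

1. We prove a comparison inequality which replaces the matrix by a scalar, for an arbitrary penalty (Theorem 2).
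2. We show that an explicit RLS cost of TAP type computes the log-evidence up to $O(N^{7/8})$ (Theorem 1). Its penalty depends on the matrix only through the singular values.
3. We show that its global minimizer, with a vanishing ridge term, attains the MMSE unless a slight increase of the noise makes the MMSE jump (Theorem 3).

The tuning is done at finite $N$, so neither postulate of [1] is needed. For independent bounded samples, the optimal penalty has the asymmetric separable form of [1] and can be tuned offline. BPSK recovery, with or without coding, serves as an example.

## II. Problem Formulation

Let $A=A_*O$, where $A_*\in\mathbb R^{M\times N}$ is deterministic and $O$ is Haar distributed on the orthogonal group. The variables $x,O,z$ are independent. We assume that the eigenvalues $\lambda_1,\dots,\lambda_N\ge0$ of $J=A^{\mathsf T}A/\sigma^2$ satisfy
$$\max_i\lambda_i\le K,\qquad \bar\lambda:=\frac1N\sum_i\lambda_i\ge\frac1K. \tag{1}$$
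Zero eigenvalues are allowed, so $M<N$ is included. Throughout, $C$ and the constants in $O(\cdot)$ depend only on $K$. Random spectra, such as that of an i.i.d. Gaussian matrix, are covered by conditioning on $A_*$.

### A. Signal Model

The signal has a known prior $P$ supported on $\{\|x\|^2\le N\}$. Nothing else is assumed. Examples are independent samples in $[-1,1]$ with time-variant sparsity, codewords, and bounded outputs of a generative model.

We write $m=\mathbb E[x\mid y,A]$ and $\mathrm{mmse}(\sigma^2)=\mathbb E\|x-m\|^2/N$. An estimate $\hat x$ has distortion
$$D=\frac1N\mathbb E\|\hat x-x\|^2=\mathrm{mmse}(\sigma^2)+\frac1N\mathbb E\|\hat x-m\|^2. \tag{2}$$

### B. RLS Recovery with Denoiser Penalty

For $\gamma>0$, define
$$u_\gamma(v)=\min_{Q:\ \mathbb E_Qx=v}\Big\{\mathrm{KL}(Q\|P)+\frac\gamma2\,\mathbb E_Q\|x-v\|^2\Big\}.$$
This function is nonnegative, lower semicontinuous and infinite outside the ball. The Gibbs variational principle gives
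$$\min_v\Big\{\frac\gamma2\|r-v\|^2+u_\gamma(v)\Big\}=-\log\int e^{-\gamma\|r-x\|^2/2}P(dx). \tag{3}$$
The minimizer is the posterior mean of $x$ given $r=x+\mathcal N(0,I/\gamma)$. Thus $u_\gamma$ is Gribonval's penalty [2] for the MMSE denoiser.

For a tunable factor $s\in[0,1]$, put
$$\gamma(s)=\frac{\sum_i\lambda_i/(1+s\lambda_i)}{\sum_i1/(1+s\lambda_i)},\qquad \Psi(s)=\frac1{2N}\sum_i\log\frac{1+s\lambda_i}{1+s\gamma(s)},$$
$$V(s)=\frac1N\sum_i\frac s{1+s\lambda_i}=\frac s{1+s\gamma(s)}.$$
These functions are $C$-Lipschitz, $V$ is increasing, and $1/C\le\gamma(s)\le K$. In terms of the R-transform used in [1], $\gamma(s)=\mathrm R_J(-V(s))$. The RLS cost is
$$L(v,s)=\frac{\|y-Av\|^2}{2\sigma^2}+u_{\gamma(s)}(v)+N\Psi(s),\qquad L^\star=\min_{v,s}L(v,s).$$

We answer two questions. (a) What is $L^\star$? (b) What distortion results when $s$ is tuned by minimizing the cost?

## III. Asymptotics via a Comparison Inequality

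### A. Asymptotic Characterization

Let $Z=\int e^{-\|y-Ax\|^2/(2\sigma^2)}P(dx)$ denote the evidence.

**Theorem 1.** *Under (1), for every prior on the ball of radius $\sqrt N$,*
$$\mathbb E\,|L^\star+\log Z|\le CN^{7/8}.$$

The lower bound on $L^\star$ rests on an inequality for general penalties. For $u:\mathbb R^N\to(-\infty,\infty]$, $\Lambda=\operatorname{diag}(\lambda)$ and an independent standard Gaussian vector $g$, define
$$W(\lambda)=\mathbb E\,\sup_v\,\exp\Big(g\cdot\Lambda^{1/2}Ov-\tfrac12\|\Lambda^{1/2}Ov\|^2-u(v)\Big). \tag{4}$$
This is a weighted Wills functional [16], [17], averaged over rotations.

**Theorem 2.** *Under (1), for every $u$ and every $s\in[0,1]$,*
$$W(\lambda)\le\exp\big(N\Psi(s)+CN^{7/8}\big)\,W\big(\gamma(s),\dots,\gamma(s)\big).$$

Theorem 2 plays the role that Gordon's inequality [18], in the exponential form used by Stojnic [19], plays for Gaussian matrices.

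### B. Proof of Theorem 2

The supremum in (4) is over continuous functions of $(g,O)$, so countably many $v$ suffice. By monotone convergence, we may assume that $u$ is finite exactly on a finite nonempty set $\mathcal V$.

For $\beta>1$, define $W_\beta$ by replacing the supremum with the $\ell^\beta$ norm over $\mathcal V$. It is continuous on $[0,\infty)^N$ and tends to $W$ as $\beta\to\infty$. Put
$$h_i=1+s\lambda_i,\qquad F(\lambda)=\log W_\beta(\lambda)-\tfrac12\sum_i\log h_i.$$
It suffices to show that $F(\lambda)\le F(\gamma(s)\mathbf 1)+CN^{7/8}$.

The next lemma says that the partial derivatives of $F$ have a positive semidefinite matrix of divided differences, as in Loewner's theory of monotone matrix functions.

**Lemma 1.** *Let $\lambda\in(0,K]^N$ and $\zeta_i=2h_i^2\,\partial F/\partial\lambda_i$. Then*
$$-\frac12\le\frac{\partial F}{\partial\lambda_i}\le\frac1{2\lambda_i}. \tag{5}$$
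*Moreover, there is a positive semidefinite matrix $Y$ with $Y_{ii}\le C/\lambda_i^2$ such that*
$$\zeta_i-\zeta_j=(\lambda_j-\lambda_i)Y_{ij}. \tag{6}$$

*Proof.* Substitute $g=\Lambda^{1/2}r$ and set
$$e(v)=r-Ov,\qquad H(v)=\tfrac12\sum_i\lambda_ie_i(v)^2+u(v),\qquad p=\Big(\sum_{v\in\mathcal V}\exp(-\beta H(v))\Big)^{1/\beta}.$$
Then $W_\beta=\prod_i(\lambda_i/2\pi)^{1/2}\iint p\,dr\,dO$.

In this proof, $\mathbb E$ refers to the density proportional to $p$, and $\langle\cdot\rangle$ averages over $v$ with weights proportional to $\exp(-\beta H)$. Let $a=\langle e\rangle$, and let $c_{ij},c_{ijk},c_{ijkl}$ be the higher cumulants of $e$. With $\partial_i=\lambda_i^{-1}\partial/\partial r_i$, we have
$$\partial_i\log p=-a_i,\quad \partial_ja_i=\frac{\mathbf 1_{i=j}}{\lambda_i}-\beta c_{ij},\quad \partial_kc_{ij}=-\beta c_{ijk},\quad \partial_lc_{ijk}=-\beta c_{ijkl}.$$
Since $p$ has Gaussian decay, every polynomial $f$ in these cumulants satisfies
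$$\mathbb E[a_if]=\mathbb E[\partial_if]. \tag{7}$$

Put $\psi_i=1/\lambda_i-a_i^2$ and $\alpha=1-1/\beta$. Taking $f=a_i$ gives $\mathbb E\psi_i=\beta\,\mathbb Ec_{ii}$. Hence
$$B_i:=2\frac{\partial\log W_\beta}{\partial\lambda_i}=\frac1{\lambda_i}-\mathbb E\langle e_i^2\rangle=(\beta-1)\mathbb Ec_{ii}=\alpha\,\mathbb E\psi_i.$$
So $0\le B_i\le1/\lambda_i$, which proves (5). Also $\zeta_i=h_i^2B_i-sh_i$.

Fix $i\ne j$. Rotating $r$ and $O$ together in the $(i,j)$ plane preserves $dr\,dO$. The generator $\mathcal R$ satisfies $\mathcal Re_i=e_j$, $\mathcal Re_j=-e_i$ and $\mathcal RH=(\lambda_i-\lambda_j)e_ie_j$. Expanding $\iint\mathcal R(c_{ij}p)\,dr\,dO=0$ yields
$$\mathbb E[c_{jj}-c_{ii}]=(\lambda_i-\lambda_j)\,\mathbb E\Big[\beta\big(a_ic_{ijj}+a_jc_{iij}+c_{iijj}+c_{ii}c_{jj}+c_{ij}^2\big)+a_ia_jc_{ij}+c_{ij}^2\Big].$$
Repeated use of (7) gives
$$\begin{aligned}
\mathbb E[a_ic_{ijj}]&=\mathbb E[a_jc_{iij}]=-\beta\,\mathbb Ec_{iijj},\\
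\mathbb E[a_ia_jc_{ij}]&=\beta^2\mathbb Ec_{iijj}-\beta\,\mathbb Ec_{ij}^2,\\
\beta^2\mathbb Ec_{iijj}&=\mathbb E[\partial_j^2c_{ii}]=\mathbb E[c_{ii}(\beta c_{jj}-\psi_j)],\\
\beta\,\mathbb E[c_{ii}\psi_j]&=\mathbb E[\psi_i\psi_j+2\beta a_ia_jc_{ij}].
\end{aligned}$$
The last line uses $f=a_i\psi_j$. The first two lines reduce the expectation on the right side of the rotation identity to
$$\mathbb E[\beta c_{ii}c_{jj}+c_{ij}^2-\beta(\beta-1)c_{iijj}].$$
By the third line, this equals $\mathbb E[c_{ii}c_{jj}+c_{ij}^2+\alpha c_{ii}\psi_j]$. Multiplying by $\beta-1$ and using the fourth line, we obtain
$$B_j-B_i=(\lambda_i-\lambda_j)\big(\alpha^2\mathbb E[\psi_i\psi_j]+X_{ij}\big), \tag{8}$$
where
$$X_{ij}=\mathbb E\big[2\alpha^2\beta\,a_ia_jc_{ij}+(\beta-1)(c_{ii}c_{jj}+c_{ij}^2)\big].$$

Define $X_{ii}$ by the same formula. By the Schur product theorem, $X$ is positive semidefinite. Therefore so is
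$$Y_{ij}=\mathbb E[(\alpha h_i\psi_i-s)(\alpha h_j\psi_j-s)]+h_ih_jX_{ij}.$$
By (8) and $s(\lambda_i-\lambda_j)=h_i-h_j$,
$$(\lambda_i-\lambda_j)Y_{ij}=h_ih_j(B_j-B_i)-(h_i-h_j)(h_iB_i+h_jB_j-s)=\zeta_j-\zeta_i.$$

It remains to bound the diagonal. Taking $f=a_i^3$ and $f=\langle e_i^3\rangle$ in (7) gives
$$\mathbb E[a_i^4+3\beta a_i^2c_{ii}]\le\frac3{\lambda_i^2},\qquad \mathbb E\big[\langle e_i^4\rangle+(\beta-1)\operatorname{Cov}(e_i^3,e_i)\big]\le\frac3{\lambda_i^2},$$
where the covariance is under $\langle\cdot\rangle$. For an independent copy $e'$, we have
$$\operatorname{Cov}(e_i^3,e_i)\ge\tfrac18\langle(e_i-e_i')^4\rangle\ge\tfrac12c_{ii}^2.$$
Together these bounds give $Y_{ii}\le C/\lambda_i^2$. ∎

We now show that $\zeta_i$ is nearly decreasing in $\lambda_i$, provided that the spectrum contains a fine grid. We may assume that $N$ is large, since (5) proves the theorem for bounded $N$. Set
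$$\epsilon=N^{-1/8},\qquad R=\lceil N^{3/4}\rceil,\qquad \ell=\lceil\sqrt R\,\rceil.$$
Suppose that $\lambda\in[\epsilon,K]^N$ and that $\lambda_1<\dots<\lambda_R$ run from $\epsilon$ to $K$ with equal spacing $\delta$. We claim that, for all $i,j\le N$,
$$\lambda_i\le\lambda_j\quad\Longrightarrow\quad\zeta_i-\zeta_j\ge-C\epsilon. \tag{9}$$

The entries of $Y$ on a window $\{b+1,\dots,b+\ell\}$ of the grid have a nonnegative sum. Hence (6) gives
$$\sum_{1\le i<j\le\ell}\frac{\zeta_{b+i}-\zeta_{b+j}}{j-i}\ge-C\epsilon^{-2}\ell\delta.$$
For $0\le b_1\le b_2\le R-\ell$, sum over $b_1\le b<b_2$. The sum telescopes to
$$\sum_{1\le i<j\le\ell}\frac1{j-i}\sum_{k=i}^{j-1}(\zeta_{b_1+k}-\zeta_{b_2+k})\ge-C\epsilon^{-2}\ell.$$
The weights add up to $\binom\ell2$, so some $k<\ell$ satisfies $\zeta_{b_1+k}-\zeta_{b_2+k}\ge-C\epsilon^{-2}/\ell$.

Given any $\lambda_i\le\lambda_j$, choose $b_1\le b_2$ whose windows lie within $\ell\delta$ of $\lambda_i$ and $\lambda_j$, respectively. All entries of $Y$ are $O(\epsilon^{-2})$. Thus (6) yields
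$$\zeta_i-\zeta_j\ge-C\epsilon^{-2}(1/\ell+\ell\delta)\ge-C\epsilon,$$
which is (9).

Finally, let $\theta_i=\lambda_i/(1+s\lambda_i)$, so that $\partial F/\partial\theta_i=\zeta_i/2$. For the original spectrum, the average of the $\theta_i$ is $\gamma(s)/(1+s\gamma(s))$. We deform that spectrum in four steps.

1. Raise all eigenvalues below $\epsilon$ to $\epsilon$. By (5), $F$ decreases by at most $N\epsilon/2$.
2. Move the first $R$ eigenvalues to the grid. This changes $F$ by $O(R/\epsilon)$.
3. Move the remaining $\theta_i$ linearly, in unit time, to their average $\bar\theta$. Their order is preserved. With $\theta_i$ denoting the starting values, (9) shows that the derivative of $F$ is
$$\frac12\sum_{i>R}(\bar\theta-\theta_i)\zeta_i=\frac1{4(N-R)}\sum_{i,j>R}(\theta_j-\theta_i)(\zeta_i-\zeta_j)\ge-CN\epsilon.$$
4. These eigenvalues now equal $\gamma(s)+O(\epsilon+R/N)$. Move them and the grid to $\gamma(s)$. Since $\gamma(s)\ge1/C$, this changes $F$ by $O(N\epsilon+R/\epsilon)$.

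Each step loses at most $CN^{7/8}$, which proves Theorem 2. ∎

### C. Proof of Theorem 1

From here on, the proofs use a normal form. Rescale so that $\sigma=1$, take a singular value decomposition of $A_*$, and append or remove coordinates of pure noise. We may then assume
$$M=N,\qquad A=\Lambda^{1/2}O.$$
This preserves the posterior and shifts $L$ and $-\log Z$ equally. Removed coordinates can only serve as independent randomization of an estimate, which the proofs allow.

Write $\omega=(O,y)$ and $d\omega=(2\pi)^{-N/2}dO\,dy$. The data have density $Z(\omega)$, and
$$\mathbb E[-\log Z]=I(x;\omega)+N/2. \tag{10}$$

For $u=u_\gamma$, identity (3) gives $W(\gamma\mathbf 1)=1$. Theorem 2 therefore implies, for each $s$,
$$\int e^{-\min_vL(v,s)}\,d\omega=e^{-N\Psi(s)}W(\lambda)\le e^{CN^{7/8}}.$$
Where it is finite, $L$ is $CN$-Lipschitz in $s$. Summing over $s\in\{0,1/N,\dots,1\}$ gives
$$\mathbb E\,e^{-L^\star-\log Z}=\int e^{-L^\star}d\omega\le e^{CN^{7/8}}. \tag{11}$$
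By the inequality $\mathbb E\log_+U\le\log(1+\mathbb EU)$, the negative part of $L^\star+\log Z$ has expectation $O(N^{7/8})$.

For the opposite bound, we first show that posterior fluctuations are nearly orthogonal. Let $\Sigma=\operatorname{Cov}(x\mid\omega)$.

**Lemma 2.** $\ \mathbb E\operatorname{tr}\Sigma^2\le CN^{3/2}$ *and* $\ \mathbb E(\|x-m\|^2-\operatorname{tr}\Sigma)^2\le CN^{7/4}$.

*Proof.* Put $w=Ox$, $q=\Lambda^{1/2}y$ and $\xi=\Lambda^{1/2}z=q-\Lambda w$. Given $x$, the vector $w$ is uniform on a sphere. Standard moment bounds for spherical and Gaussian quadratic forms show that each of
$$\xi\cdot w,\qquad \xi\cdot q-N\bar\lambda,\qquad q\cdot w-\bar\lambda\|x\|^2,\qquad (\|y\|^2-N)_+-\bar\lambda\|x\|^2 \tag{12}$$
is $O(\sqrt N)$ in $L^4$.

For fixed $(x,y)$, consider the vector field $O\mapsto TO$ with $T=(wq^{\mathsf T}-qw^{\mathsf T})/N$. Expanding it in the generators of the coordinate rotations shows that its Haar divergence is
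$$\frac1N\sum_{i<j}(w_jq_j+w_iq_i)=\frac{N-1}N\,q\cdot w.$$
The derivative of the log-likelihood along the field is
$$\xi^{\mathsf T}Tw=\frac{(\xi\cdot w)(q\cdot w)-(\xi\cdot q)\|x\|^2}N.$$
By (12), the sum of these two quantities is $O(\sqrt N)$ in $L^1$. Integration by parts therefore shows that the derivative of $\|x-m\|^2$ along the field has expectation $O(N^{3/2})$.

Let $x'$ be an independent posterior sample, with corresponding $w'$ and $\xi'$. The derivative of $m$ is the average over $x'$ of $(x'-m)\,\xi'^{\mathsf T}Tw'$. Thus
$$\mathbb E\Big[(x-m)\cdot(x'-m)\,\frac{(\xi'\cdot w)(q\cdot w')-(\xi'\cdot q)(x\cdot x')}N\Big]=O(N^{3/2}).$$
The pair $(x',\omega)$ has the same law as $(x,\omega)$. By (12), we may replace $q\cdot w'$ by $(\|y\|^2-N)_+$ and $\xi'\cdot q$ by $N\bar\lambda$, at a cost of $O(N^{3/2})$. Since $\xi'\cdot w=q\cdot w-x^{\mathsf T}Jx'$, averaging over $x$ and $x'$ gives
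$$\mathbb E\Big[\frac{(\|y\|^2-N)_+}N\operatorname{tr}(\Sigma J\Sigma)+\bar\lambda\operatorname{tr}\Sigma^2\Big]=O(N^{3/2}).$$
Both terms are nonnegative, which proves the first claim.

For the second, expand $\|x-m\|^2$. By (12), $\mathbb E\operatorname{Var}(\|x\|^2\mid\omega)\le CN$. Also
$$\mathbb E\operatorname{Var}(x\cdot m\mid\omega)\le N\,\mathbb E\|\Sigma\|_F\le CN^{7/4}.\qquad∎$$

The next lemma uses many nearly orthogonal samples to make a cost of order $N\log N$ negligible. This idea comes from Subag's work on spin glasses [20].

**Lemma 3.** *There are functions $v_0,s_0$ of $\omega$ such that $\mathbb E\|v_0\|^2\le\mathbb E\|m\|^2$ and*
$$\mathbb EL(v_0,s_0)\le\mathbb E[-\log Z]+CN^{7/8}.$$

*Proof.* Partition the range of $(m,\operatorname{tr}\Sigma)$ into at most $e^{CN\log(2N)}$ cells of diameter at most $1/N$. Let $\eta$ be the observed cell, $Q$ the law of $x$ given $\eta$, and $v_0$ its mean. Then $\|v_0-m\|\le1/N$, and Jensen's inequality gives the norm bound. Define $s_0$ by
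$$NV(s_0)=\min\{\mathbb E_Q\|x-v_0\|^2,\ NV(1)\}.$$
Below, $V,\gamma,\Psi$ are evaluated at $s_0$, so they are functions of $\eta$.

Given $x$, the squared error of the linear estimate $(J+I)^{-1}A^{\mathsf T}y$ has mean at most $NV(1)$ and variance $O(N)$. Its conditional mean given $\omega$ is at least $\operatorname{tr}\Sigma$. Hence $\mathbb E(\operatorname{tr}\Sigma-NV(1))_+\le C\sqrt N$, and so $\mathbb E|\operatorname{tr}\Sigma-NV|\le C\sqrt N$.

Draw $k=\lceil N^{1/4}\rceil$ independent posterior samples $x^1,\dots,x^k$. Write the matrix with columns $x^a-v_0$ as $\Theta S^{1/2}$, where $\Theta^{\mathsf T}\Theta=I_k$ and $S$ is the Gram matrix. By Lemma 2,
$$\mathbb E\|S-(\operatorname{tr}\Sigma)I_k\|_F^2\le C(kN^{7/4}+k^2N^{3/2}).$$
Consequently, in nuclear norm,
$$\mathbb E\|S-NVI_k\|_*\le CkN^{7/8}. \tag{13}$$

For fixed $\Theta$ and $s_0$, we claim that
$$\int\exp\Big(-\frac{NV}2\operatorname{tr}\big[\Theta^{\mathsf T}(J-\gamma I)\Theta\big]\Big)dO\le\prod_i\big(1+V(\lambda_i-\gamma)\big)^{-k/2}=e^{-kN\Psi}. \tag{14}$$
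Indeed, the product is $\mathbb E\exp(-\frac12\operatorname{tr}[G^{\mathsf T}(\Lambda-\gamma I)G])$ for an $N\times k$ matrix $G$ with i.i.d. $\mathcal N(0,V)$ entries. The polar factor of $G$ is distributed as $O\Theta$ and is independent of $G^{\mathsf T}G$, whose mean is $NVI_k$. Jensen's inequality gives (14). The case $V=0$ is trivial.

Apply the Donsker–Varadhan inequality with (14), and then use (13):
$$I(x^1,\dots,x^k,\eta\,;O)\ge k\,\mathbb E\Big[N\Psi-\tfrac12(x-v_0)^{\mathsf T}(J-\gamma I)(x-v_0)\Big]-CkN^{7/8}.$$
The samples are independent given $\omega$, so the left side is at most $H(\eta)+kI(x;\omega\mid\eta)$. Moreover,
$$I(x;\omega\mid\eta)=I(x;\omega)-\mathbb E\,\mathrm{KL}(Q\|P),\qquad H(\eta)/k\le CN^{7/8}.$$
Using $Q$ in the definition of $u_\gamma(v_0)$, we get
$$\mathbb E[u_\gamma(v_0)+N\Psi]\le I(x;\omega)+\tfrac12\mathbb E\|A(x-v_0)\|^2+CN^{7/8}.$$
Finally, $\mathbb E\|y-Am\|^2+\mathbb E\|A(x-m)\|^2=N$, and replacing $m$ by $v_0$ changes this by $O(1)$. The lemma follows from (10). ∎

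Lemma 3 gives $\mathbb E[L^\star+\log Z]\le CN^{7/8}$. Together with the bound on the negative part, this proves Theorem 1. ∎

## IV. Tuning Strategy

### A. Tuning by Cost Minimization

The strategy is to minimize
$$L_\kappa(v,s)=L(v,s)+\kappa\|v\|^2$$
jointly over $v$ and $s$. The small ridge term favors near-minimizers of $L$ that have the least norm.

**Theorem 3.** *Assume (1), and let $P$ be any prior on the ball of radius $\sqrt N$. Let $N^{-1/16}\le\kappa\le1$. Let $(\hat x,\hat s)$ be a measurable minimizer of $L_\kappa$, or more generally any function of the data with*
$$\mathbb E\big[L_\kappa(\hat x,\hat s)-\min L_\kappa\big]\le\kappa^2N.$$
*Then, for every $t\in(0,1]$,*
$$D-\mathrm{mmse}(\sigma^2)\le4\big[\mathrm{mmse}((1+t)\sigma^2)-\mathrm{mmse}(\sigma^2)\big]+\frac{C\kappa^{1/4}}{\sqrt t}. \tag{15}$$

**Corollary 1.** *In the setting of Theorem 3, take $\kappa=N^{-1/16}$. If (1) holds for all $\sigma\in[\sigma_1,\sigma_2]$, then*
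$$\int_{\sigma_1}^{\sigma_2}\big(D-\mathrm{mmse}(\sigma^2)\big)\frac{d\sigma}\sigma\le CN^{-1/96}.$$
*If the MMSE curves of a sequence of models with fixed $K$ converge, then $D$ tends to their limit at each such noise level where the limit is right-continuous.*

*Proof.* The MMSE is nondecreasing in $\sigma$ and lies in $[0,1]$, so the bracket in (15) integrates to at most $t$. By (1), $\sigma_2/\sigma_1\le K$. Choose $t=N^{-1/96}$. For the second claim, let $N\to\infty$ and then $t\to0$. ∎

**Remark 1.** Suppose that $P$ is unbounded but $\mathbb E[(1+\|x\|^2/N)\mathbf 1\{\|x\|^2>N\}]\to0$, as for a suitably scaled Bernoulli–Gaussian prior. Conditioning $P$ on the ball changes the MMSE, and the distortion of every estimate in the ball, by $o(1)$. With the penalty of the conditioned prior, (15) therefore holds up to an additional $o(1)$.

### B. Proof of Theorem 3

Put $\Delta=L(\hat x,\hat s)+\log Z$. Compare $(\hat x,\hat s)$ with the pair in Lemma 3. Since $N^{7/8}\le\kappa^2N$,
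$$\mathbb E\Delta+\kappa\,\mathbb E\|\hat x\|^2\le\kappa\,\mathbb E\|m\|^2+C\kappa^2N.$$
By Theorem 1, the negative part of $\Delta$ has expectation at most $C\kappa^2N$. Therefore
$$\mathbb E\|\hat x\|^2\le\mathbb E\|m\|^2+C\kappa N,\qquad \mathbb E|\Delta|\le C\kappa N. \tag{16}$$

To find the direction of $\hat x$, we blur the data. Set $\tau=\sqrt\kappa$. Let $\Gamma$ be antisymmetric with independent $\mathcal N(0,\tau/N)$ entries above the diagonal, and let $\nu\sim\mathcal N(0,\tau I)$. Both are independent of each other and of everything else. Define
$$O_0=e^{-\Gamma}O,\qquad y_0=y-\nu,\qquad \omega_0=(O_0,y_0),\qquad m_0=\mathbb E[x\mid\omega_0].$$
We may assume $N\ge2$. The blur is essentially no worse than a small increase of the noise.

**Lemma 4.** $\ \mathbb E\|x-m_0\|^2/N\le\mathrm{mmse}(1+t)+C\sqrt{\tau/t}$.

*Proof.* We may assume that $t/\tau$ exceeds a large constant, since otherwise the claim is trivial. The variables $x,O_0,\Gamma,z,\nu$ are independent. Put $w_0=O_0x$ and $\varrho=\|x\|^2/N$. The law of $\Gamma$ is invariant under conjugation, so
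$$Ox=e^\Gamma w_0=\tilde a\,w_0+\tilde b\,\|x\|\,\vartheta.$$
Here, given $(x,O_0)$, the vector $\vartheta$ is uniform on the unit sphere of $w_0^\perp$, $\tilde a$ has the law of $(e^\Gamma)_{11}$, and $\tilde b=(1-\tilde a^2)^{1/2}$. For $x=0$, use any fixed direction in place of that of $w_0$.

Both $\tilde a$ and $\tilde b$ are 1-Lipschitz in $\Gamma$. By the Gaussian Poincaré inequality, their variances are at most $2\tau/N$. For a unit vector $e$, we have $\mathbb E\|e^\Gamma e-e\|^2\le\mathbb E\|\Gamma e\|^2\le\tau$. So their means satisfy $a\ge1-\tau/2$ and $b^2\le\tau$.

Multiply $\vartheta$ by an independent $\chi_{N-1}$ variable and add an independent Gaussian component along $w_0$. This gives a standard Gaussian vector $g$, independent of $(x,O_0,z,\nu)$, with $\mathbb E\|g-\sqrt N\vartheta\|^2\le C$. Hence
$$\mathbb E\|Ox-aw_0-b\sqrt\varrho\,g\|^2\le C\tau. \tag{17}$$

Let $\hat\varrho$ be $(\|y_0\|^2-N(1+\tau))/(N\bar\lambda)$, clipped to $[0,1]$. As in (12), $\mathbb E(\hat\varrho-\varrho)^2\le C/N$. Take independent vectors $g'\sim\mathcal N(0,I)$ and $g''\sim\mathcal N(0,\Xi)$, where
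$$\Xi=\big(a^2(1+t)-1-\tau\big)I-2b^2\Lambda\succeq\tfrac t2I.$$
Define
$$\begin{aligned}
y_1&=y_0+b\sqrt{2-\hat\varrho}\,\Lambda^{1/2}g'+g'',\\
y_2&=\Lambda^{1/2}\big(aw_0+b\sqrt\varrho\,g+b\sqrt{2-\varrho}\,g'\big)+z-\nu+g''.
\end{aligned}$$
The vector $y_1$ can be generated from $\omega_0$. The triple $(x,O_0,y_2/a)$ follows the original model with noise variance $1+t$.

The difference $y_1-y_2$ does not involve $g''$. By (17) and the bound on $\hat\varrho$, its mean square is $O(\tau)$. Conditioning on everything except $g''$ shows that the laws of $(x,O_0,y_1)$ and $(x,O_0,y_2)$ are within $C\sqrt{\tau/t}$ in total variation. Apply the Bayes estimator of the noisier model to $(O_0,y_1/a)$. Its squared error is at most $4N$, so the claim follows. ∎

**Lemma 5.** $\ \mathbb E\,|m_0\cdot(\hat x-x)|\le C\sqrt\tau N$.

*Proof.* Let $\pi$ be the density of $(\Gamma,\nu)$. Take an antisymmetric matrix $T$ and a vector $f$, both functions of $\omega_0$. Define
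$$\omega(\epsilon)=(e^{\Gamma+\epsilon T}O_0,\ y+\epsilon f),\qquad \pi_\epsilon=\pi(\Gamma+\epsilon T,\ \nu+\epsilon f),$$
$$\ell_v(\epsilon)=\tfrac12\big\|y+\epsilon f-\Lambda^{1/2}e^{\Gamma+\epsilon T}O_0v\big\|^2-\log\pi_\epsilon.$$
Given $x$, the triple $(\omega_0,\Gamma,\nu)$ has density $e^{-\ell_x(0)}$. Its unconditional density is $Z(\omega)\pi_0$. Translating $(\Gamma,\nu)$ at fixed $\omega_0$ and using (11), we obtain
$$\mathbb E\,e^{\ell_x(0)-\ell_x(\epsilon)}=1,\qquad \mathbb EU_\epsilon\le e^{CN^{7/8}},\quad\text{where }\ U_\epsilon=\frac{e^{-L^\star(\omega(\epsilon))}\pi_\epsilon}{Z(\omega)\pi_0}.$$
The penalty does not depend on $\omega$, so $(\hat x,\hat s)$ is also a candidate for the data $\omega(\epsilon)$. This gives
$$\ell_{\hat x}(0)-\ell_{\hat x}(\epsilon)\le\Delta+\log U_\epsilon.$$
By (16), both $v=x$ and $v=\hat x$ therefore satisfy
$$\mathbb E\big(\ell_v(0)-\ell_v(\pm\epsilon)\big)_+\le C\kappa N. \tag{18}$$

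Let $\mathcal E$ be the event on which
$$\|z\|,\|\nu\|\le2\sqrt N,\qquad \|\Gamma\|_{\rm op}\le3\sqrt\tau,\qquad z\cdot\Lambda y_0\ge N\bar\lambda/2.$$
The variable $z\cdot\Lambda y_0$ has mean $N\bar\lambda$ and variance $O(N)$. Together with standard Gaussian norm bounds, this gives $\mathbb P(\mathcal E^c)\le C/N$. We write $U\approx U'$ if $\mathbb E[\mathbf 1_{\mathcal E}|U-U'|]\le C\sqrt\tau N$.

All choices below satisfy $\|T\|_F\le C$ and $\|f\|\le C\sqrt N$ on $\mathcal E$. Both $x$ and $\hat x$ lie in the ball. By Duhamel's formula, $|\ell_v''|\le CN/\tau$ on $\mathcal E$ for $|\epsilon|\le1$. Taylor's formula and (18) with $\epsilon=\tau^{3/2}$ give
$$\mathbb E[\mathbf 1_{\mathcal E}|\ell_v'(0)|]\le CN(\kappa/\epsilon+\epsilon/\tau)\le C\sqrt\tau N.$$

Put $\rho_v=y-Av$. On $\mathcal E$, the derivative of $e^{\Gamma+\epsilon T}$ at $\epsilon=0$ is $Te^\Gamma+O(\sqrt\tau)$ in operator norm. The term $\log\pi_\epsilon$ does not depend on $v$. Subtracting $\ell_x'(0)$ from $\ell_{\hat x}'(0)$ thus yields
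$$\rho_{\hat x}\cdot(f-\Lambda^{1/2}TO\hat x)\approx\rho_x\cdot(f-\Lambda^{1/2}TOx). \tag{19}$$

Let $p=O_0m_0$ and $q=\Lambda^{1/2}y_0$. With $T=0$, (19) shows that
$$\rho_{\hat x}\cdot f\approx\rho_x\cdot f\qquad\text{for }f\in\{\Lambda^{1/2}p,\ y_0,\ \Lambda y_0\}.$$
Next take $f=0$ and $T=(pq^{\mathsf T}-qp^{\mathsf T})/N$. Then
$$\rho_v\cdot\Lambda^{1/2}TOv=\frac{(\rho_v\cdot\Lambda^{1/2}p)(y\cdot y_0-\rho_v\cdot y_0)-(\rho_v\cdot\Lambda y_0)(p\cdot Ov)}N.$$
All four factors are $O(N)$ on $\mathcal E$. The first three agree for $v=\hat x$ and $v=x$ in the sense of $\approx$. Since $\rho_x=z$, (19) leaves
$$\frac{z\cdot\Lambda y_0}N\ p\cdot O(\hat x-x)\approx0.$$
On $\mathcal E$, the first factor is at least $1/(2K)$, and $p\cdot O(\hat x-x)=m_0\cdot(\hat x-x)+O(\sqrt\tau N)$. The event $\mathcal E^c$ contributes $O(1)$ to the expectation. ∎

We have $\mathbb E[m_0\cdot x]=\mathbb E\|m_0\|^2$ and $m_0=\mathbb E[m\mid\omega_0]$. Lemma 5 and (16) therefore give
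$$\mathbb E\|\hat x-m_0\|^2\le\mathbb E\|m\|^2-\mathbb E\|m_0\|^2+C\sqrt\tau N=\mathbb E\|m-m_0\|^2+C\sqrt\tau N.$$
Hence
$$\mathbb E\|\hat x-m\|^2\le4\,\mathbb E\|m-m_0\|^2+C\sqrt\tau N.$$
Finally, $\mathbb E\|m-m_0\|^2=\mathbb E\|x-m_0\|^2-\mathbb E\|x-m\|^2$. Lemma 4 and (2) now prove (15). ∎

### C. Asymmetric Penalties and Offline Tuning

Suppose that the samples are independent, with $x_n\sim P_n$. Replacing $Q$ by the product of its marginals preserves its mean and total variance, and does not increase $\mathrm{KL}(Q\|P)$. Therefore
$$u_\gamma(v)=\sum_nu_{n,\gamma}(v_n),$$
where $u_{n,\gamma}$ is the scalar denoiser penalty of $P_n$. This is an asymmetric penalty in the sense of [1]. Its parameter can be fixed before the data are seen.

**Corollary 2.** *Assume (1), let the samples be independent with values in $[-1,1]$, and let $N^{-1/16}\le\kappa\le1$. Put $\Phi_s=\min_vL_\kappa(v,s)$, and let $s_N$ minimize $\mathbb E\Phi_s$. Then every measurable minimizer of $L_\kappa(\cdot,s_N)$ satisfies (15).*

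*Proof.* We work in the normal form, which shifts $\Phi_s$ by a quantity independent of $s$. We use the Poincaré inequality $\operatorname{Var}f\le c\,\mathbb E\|\nabla f\|^2$ in three cases:

- for a standard Gaussian vector, with $c=1$ [21];
- for Haar measure on $SO(N)$, with $c=O(1/N)$ [22];
- for convex or concave functions of independent variables in $[-1,1]$, with $c=4$ [21].

Given $x$, the gradients of $\Phi_s$ in $z$ and $O$ are bounded by $C(\|z\|+\sqrt N)$ and $C\sqrt N(\|z\|+\sqrt N)$, respectively. Changing the sign of one row of $O$ and of the corresponding entry of $z$ preserves $\Phi_s$, so we may take $O\in SO(N)$. Hence $\operatorname{Var}(\Phi_s\mid x)\le CN$.

Moreover, $\mathbb E[\Phi_s\mid x]-\bar\lambda\|x\|^2/2$ is an average of minima of affine functions of $x$. It is concave and $C\sqrt N$-Lipschitz. Since $\operatorname{Var}\|x\|^2\le N$, we obtain $\operatorname{Var}\Phi_s\le CN$.

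The function $\Phi_s$ is $CN$-Lipschitz in $s$. A grid of $\lceil N^{1/3}\rceil$ values of $s$ thus gives $\mathbb E\sup_s|\Phi_s-\mathbb E\Phi_s|\le CN^{2/3}$. Therefore
$$\mathbb E\big[\Phi_{s_N}-\min_s\Phi_s\big]\le CN^{2/3}.$$
For large $N$ this is at most $\kappa^2N$, and Theorem 3 applies. For bounded $N$, (15) is trivial. ∎

## V. Example of BPSK Recovery

Let $x_n\in\{\pm1\}$ be independent with $\mathbb P(x_n=1)=\mu_n\in(0,1)$. A law on $\{\pm1\}$ is determined by its mean. So, for $v\in[-1,1]$,
$$u_{n,\gamma}(v)=\frac{1+v}2\log\frac{1+v}{2\mu_n}+\frac{1-v}2\log\frac{1-v}{2(1-\mu_n)}+\frac\gamma2(1-v^2).$$
The box relaxation tuned in [1] has the same domain and a convex quadratic penalty. Here, an entropy term is combined with a concave quadratic term.

Coded transmission is covered by Theorem 3 as well. Let $x$ be uniform on an arbitrary code $\mathcal C\subseteq\{\pm1\}^N$. On the convex hull of $\mathcal C$,
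$$u_\gamma(v)=\log|\mathcal C|-H_{\mathcal C}(v)+\frac\gamma2(N-\|v\|^2),$$
where $H_{\mathcal C}(v)$ is the largest entropy of a law on $\mathcal C$ with mean $v$.

In either case, let $P_{\rm E}$ be the average bit error probability of $\operatorname{sgn}(\hat x)$. Let $P_{\rm E}^\star$ be that of the optimal detector $\operatorname{sgn}(m)$. Then
$$P_{\rm E}-P_{\rm E}^\star=\frac1N\sum_n\mathbb E\big[|m_n|\,\mathbf 1\{\operatorname{sgn}\hat x_n\ne\operatorname{sgn}m_n\}\big]\le\frac1N\sum_n\mathbb E|\hat x_n-m_n|\le\sqrt{D-\mathrm{mmse}(\sigma^2)}.$$
Under the assumptions of Corollary 1, tuned RLS recovery therefore attains the optimal bit error probability up to $O(N^{-1/192})$, on average over the noise level.

## VI. Conclusions

We studied RLS recovery for real orthogonally invariant matrices satisfying (1) and arbitrary power-limited priors. With the denoiser penalty and one tuned scalar, the minimal cost approximates the negative log-evidence. With a vanishing ridge term, the global minimizer approximates the posterior mean away from jumps of the MMSE. At such noise levels, the variational form of RLS entails no asymptotic loss relative to Bayesian inference.

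The exponents have not been optimized. Complex matrices, and the computational cost of evaluating and minimizing the penalty, are not addressed here.
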